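\documentclass[12pt]{article}
\usepackage[letterpaper,margin=1.15in]{geometry}
\usepackage{amsthm,amsmath,amssymb}
\usepackage{xcolor}
\usepackage{mdframed}
\usepackage[colorlinks,citecolor=blue]{hyperref}

\mdfdefinestyle{boxed}{backgroundcolor=black!5,hidealllines=true,skipabove=6pt,skipbelow=6pt}

\newtheorem{definition}{Definition}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{claim}{Claim}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\newcommand{\E}{\mathbb{E}}
\newcommand{\eps}{\varepsilon}
\newcommand{\Rev}{\mathrm{Rev}}
\newcommand{\OPT}{\mathrm{OPT}}
\newcommand{\BRev}{\mathrm{BRev}}
\newcommand{\Lone}[1]{\|#1\|_1}

\title{Rationing by a Multiple-Good Monopolist\\ with Independent Log-Concave Values}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We show that the exclusion-set mechanisms of Daskalakis, Deckelbaum and Tzamos can fail to be optimal for three items, even when the buyer's values are independent, log-concave, and have non-increasing power rates. An exclusion-set mechanism gives almost every buyer who trades at least one item with certainty. For every $n\ge3$ and $\delta\in(0,1)$, we construct an $n$-item instance of the above kind in which every optimal mechanism \emph{rations}: a positive mass of buyers purchase a nonzero lottery that delivers nothing with probability at least $1-\delta$. In the same instance, mechanisms that do not ration obtain at most a $\delta$ fraction of the optimal gain over grand bundling. This covers all exclusion-set, deterministic and adaptive buy-many mechanisms, and the same bound holds for mechanisms with monotone allocations. The items have very different scales, and the gain over bundling is itself a small fraction of total revenue.
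\end{abstract}

\section{Introduction}

We consider a monopolist who sells $n$ items to one additive buyer, knows only the distribution of the buyer's values, and maximizes expected revenue. With one item, a posted price is optimal~\cite{Mye81,RZ83}. In particular, the seller never needs to \emph{ration}, that is, to sell a lottery that may leave the buyer with nothing.

With several items, lotteries can be necessary even for uniform values~\cite{Pav11b}. However, the lotteries found for independent uniform, exponential and Beta values are of a special kind: one item is delivered for sure, and only the others are random. Daskalakis, Deckelbaum and Tzamos~\cite[Section 7]{DDT17} describe this structure by \emph{exclusion-set mechanisms}, in which the buyer's utility is her $\ell_1$ distance from a convex set of excluded types. They define these mechanisms for any $n$ and give sufficient conditions for their optimality when $n=2$. They report that the known optimal mechanisms for independent items have this form, and they ask for broad conditions that guarantee the form of their two-item solutions.

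There are two natural candidates for such a condition. One is log-concavity of the densities $f_i$, which implies monotone hazard rates and Myerson regularity. The other is that the \emph{power rates} $xf_i'(x)/f_i(x)$ are non-increasing, which is how stochastic dominance is verified in~\cite[Section 8.1]{DDT17}. We show that, from three items on, the two conditions together do not make exclusion-set mechanisms optimal. Below we describe the results and the method, and then discuss related work.

\paragraph{Optimal Rationing.} Our first result (Theorem~\ref{thm:ration}) gives, for every $n\ge3$, an instance with independent values that satisfies both conditions and in which every optimal mechanism behaves as follows. There are two boxes of types, $L$ and $H$, which differ only in that the types in $H$ value item~2 more. Almost all types in $L$ receive item~3 with probability close to one. Almost all types in $H$ purchase a nonzero lottery that delivers \emph{no item at all} with probability close to one. Thus raising one of the buyer's values can take away nearly her entire allocation.

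\paragraph{A Lower Bound for Exclusion-Set Mechanisms.} Our second result (Theorem~\ref{thm:gap}) shows that, in the same instance, rationing accounts for almost all of the advantage of the optimal mechanism over grand bundling. A mechanism that does not ration recovers an arbitrarily small fraction of this advantage. The same holds for a mechanism whose allocation is monotone in the buyer's type.

Both results concern the structure of optimal mechanisms. The advantage over bundling is small compared with total revenue (Remark~\ref{rem:size}), and we do not claim a large gap in total revenue.

\paragraph{Planting a Virtual Value.} Our instance has two large items, for which grand bundling is optimal, and a much smaller third item. The seller's remaining problem is how to sell item~3 to the types who reject the bundle. We choose the distributions so that one type, the \emph{pivot}, must be deterred from every offer made to these types. Integrating the pivot's incentive constraints along rays gives a virtual value for item~3. For a suitable power density of item~2, this virtual value vanishes on most of the region. A small perturbation of that density keeps it log-concave and lets us choose the sign of the virtual value as a function of the value for item~2.

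Section~\ref{sec:instance} constructs the instance. Section~\ref{sec:virtual} proves the resulting upper bound on revenue (Theorem~\ref{thm:virtual}). Section~\ref{sec:apply} nearly attains this bound with a menu of three options and derives both results.

\paragraph{Related Work.} Several results rule out rationing. Pavlov~\cite{Pav11a} shows that, under the condition $(n+1)f+x\cdot\nabla f\ge0$ of McAfee and McMillan~\cite{MM88}, the seller can restrict attention to nonzero allocations that give some item for sure. The two-item solutions in~\cite{MV06,Pav11b,DDT17,GK18b,TSN19} have this property. So does the deterministic Straight-Jacket Auction of Giannakopoulos and Koutsoupias~\cite{GK18a}, whose optimality for any number of i.i.d.\ uniform $[0,1]$ items has recently been proved; see Basford and Condorelli~\cite{BC26}. Kash and Frongillo~\cite[Section 5.2]{KF16} single out the property and raise the possibility that all optimal mechanisms for an additive buyer have it. Chawla, Teng and Tzamos~\cite{CTT20} observe that the optimal mechanism for the Beta example of~\cite{DDT17} satisfies their buy-many constraint~\cite{CTT19}.

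Without shape restrictions, rationing is known to occur. The closest earlier result is the example of Hart and Reny~\cite{HR15}, in which two i.i.d.\ values are supported on three points and the optimal menu offers a single item with probability $1/2$. Babaioff, Nisan and Rubinstein~\cite{BNR18} note that this menu is not false-name-proof. A three-point distribution is not a limit of log-concave ones. For correlated values, a very wide range of mechanisms can be optimal~\cite{MV07}, and Lahr, Niemeyer and Pycia~\cite{LNP26} use lotteries near $(1/2,1/2)$ to show that optimal menus are generically infinite. They also perturb a distribution at which the seller is nearly indifferent, but their perturbation need not preserve independence or log-concavity. We know of no earlier example in which rationing is necessary for independent log-concave values.

Our proof uses the transformed measure and the region-by-region dominance argument of~\cite{DDT17}. Integration along rays is a standard device in multiproduct pricing~\cite{Arm96}; here the rays start at the pivot instead of the origin. Bounding revenue by a virtual welfare built from selected incentive constraints is in the spirit of~\cite{CDW16}.

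\section{Revenue Maximization and Rationing}

\subsection{Setting up the Problem}

The buyer's type $x$ lies in a box $X\subset\mathbb{R}^n_{\ge0}$. All mechanisms are incentive compatible and individually rational. We write $q(x)\in[0,1]^n$ for the allocation and $u(x)$ for the utility of type $x$. Then $u$ is non-negative, non-decreasing, convex and $1$-Lipschitz in the $\ell_1$ norm, and $q(x)$ is a subgradient of $u$ at $x$~\cite{Roc87}. Hence $q=\nabla u$ almost everywhere, and the revenue is
\[
\Rev(u)=\E[\,x\cdot q(x)-u(x)\,].
\]
We write $\OPT$ for the optimal revenue, which is attained~\cite[Theorem 2]{DDT17}, and $\BRev$ for the best revenue from a posted price for the grand bundle.

A zero subgradient occurs only at a minimum of $u$, and the gradient vanishes at every interior minimum where it exists. Therefore, for almost every $x$,
\begin{equation}\label{eq:nonzero}
q(x)\ne0\quad\Longleftrightarrow\quad u(x)>\min_X u .
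\end{equation}

\begin{definition}[Tame Instance]
An instance is \emph{tame} if the values are independent and each density $f_i$ is continuously differentiable on a compact interval, positive in its interior, log-concave, and has a non-increasing power rate $xf_i'(x)/f_i(x)$.
\end{definition}

\begin{definition}[Rationing]
A mechanism \emph{rations} if $0<\Lone{q(x)}<1$ with positive probability. It is \emph{allocation-monotone} if $x\le x'$ implies $q(x)\le q(x')$, both coordinatewise.
\end{definition}

However a lottery with marginals $q$ is implemented, it delivers nothing with probability at least $1-\Lone{q}$.

An \emph{exclusion-set mechanism}~\cite{DDT17} has utility $u(x)=\min_{y\in Z}\Lone{x-y}$, where $Z\subseteq X$ is compact, convex and decreasing. A mechanism is \emph{buy-many}~\cite{CTT19} if no type gains from an adaptive sequence of purchases from its menu.

\begin{claim}\label{claim:classes}
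Deterministic, exclusion-set and buy-many mechanisms do not ration.
\end{claim}

\begin{proof}
The deterministic case is immediate. In the other two cases, by~\eqref{eq:nonzero}, it suffices to consider a type with $u(x)>0$. For an exclusion-set mechanism, let $y\in Z$ be nearest to $x$. Then $q(x)\cdot(x-y)\ge u(x)-u(y)=\Lone{x-y}>0$, so some $q_i(x)$ equals $1$. For a buy-many mechanism, if $\Lone{q(x)}<1$ then the buyer would gain by purchasing her lottery a second time whenever it delivers nothing.
\end{proof}

\subsection{Main Results}

\begin{theorem}[Optimal Rationing]\label{thm:ration}
For every $n\ge3$ and $\delta\in(0,1)$ there is a tame instance with $n$ items, and boxes $L,H\subset X$ of positive probability, with the following properties. The box $H$ is obtained by translating $L$ upwards in the second coordinate, and every optimal mechanism satisfies
\[
\Pr\big[\,q_3(x)\ge1-\delta \;\big|\; x\in L\,\big]\ge1-\delta,
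\qquad
\Pr\big[\,0<\Lone{q(x)}\le\delta \;\big|\; x\in H\,\big]\ge1-\delta .
\]
\end{theorem}

\begin{theorem}[Lower Bound]\label{thm:gap}
In the instance of Theorem~\ref{thm:ration} we have $\OPT>\BRev$. Every mechanism that does not ration, and every allocation-monotone mechanism, has revenue at most
\[
\BRev+\delta\,(\OPT-\BRev).
\]
In particular, this holds for all exclusion-set, deterministic and buy-many mechanisms.
\end{theorem}

\section{Constructing the Instance}\label{sec:instance}

Fix $n\ge3$ and $\delta\in(0,1)$, and set
\[
\gamma=\frac{\delta^2}{480},\qquad k=\Big\lceil\frac{6}{\gamma^2}\Big\rceil,\qquad \eta=2k+6,\qquad r_0=\frac{6}{k+6}\le\gamma^2,\qquad \ell=\frac1{100k}.
\]
Three more parameters are chosen in this order: a small $\tau>0$, a large integer $j$, and a large $M$. We put $\eps=M^{-2}$. Constants in $O(\cdot)$ and $\Theta(\cdot)$ may depend on every parameter except $M$.

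\subsection{The Shape of the Second Density}

We first fix the function that will become the virtual value. Let $\chi_+$ be a smooth probability density supported in $(\frac12+\ell,\frac12+4\ell)$ that equals $1/(2\ell)$ on $I_+=[\frac12+2\ell,\frac12+3\ell]$. Let $\chi_-(r)=\chi_+(1-r)$ and $I_-=1-I_+$ be the mirror images, and let $\chi=\chi_+-\chi_-$.

Define a continuously differentiable function on $[1,\infty)$ by
\[
g_0(x)=\begin{cases}(x-1)^k & \text{if } x\le 2-r_0,\\[2pt]
(1-r_0)^k\,\big(x/(2-r_0)\big)^{\eta} & \text{if } x\ge 2-r_0.\end{cases}
\]
Its power rate is $\theta_0(x)=\max\{kx/(x-1),\,\eta\}$. We perturb it to
\[
g(x)=g_0(x)\,\big(1+\tau\psi(2-x)\big),\qquad\text{where}\quad
\psi(r)=-\int_{1/4}^{r}\frac{(t^3\chi(t))'}{2t^2(1-t)^{k+1}}\,dt .
\]
The integrand is taken to be zero outside $(\frac14,\frac34)$. Let $\theta(x)=xg'(x)/g(x)$. For $r\in[0,1]$ (with $r>0$ in the last formula) define
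\begin{equation}\label{eq:hc}
h(r)=g(2-r),\qquad c(r)=-(2-r)h'(r)-(2k+3)h(r),\qquad
\tilde h(r)=\frac1{r^3}\int_r^1t^2c(t)\,dt .
\end{equation}
The functions $h$ and $c$ are bounded, and $c(r)=(\theta(2-r)+3-\eta)\,h(r)$ for $r<1$.

\begin{lemma}\label{lem:g}
For all sufficiently small $\tau>0$ we have $|\tau\psi|\le\frac13$, and:
\begin{enumerate}
\item $\theta$ is non-increasing, $\theta\ge\eta$, and $g$ is log-concave. In particular $c\ge3h$ and $\tilde h\ge0$.
\item $\tilde h\ge h-\tau\chi$ on $(0,1]$, with equality on $[r_0,1]$.
\end{enumerate}
\end{lemma}

\begin{proof}
The function $\psi$ is smooth and bounded. Outside $[\frac54,\frac74]$ we have $\theta=\theta_0$. On that interval $\theta_0'\le-k$, and $\theta'\to\theta_0'$ uniformly as $\tau\to0$. So $\theta$ is non-increasing for small $\tau$. It equals $\eta$ from $2-r_0$ on, so $\theta\ge\eta$. Then $g'/g=\theta/x$ is decreasing, which proves Part~1.

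For Part~2, the definition of $c$ gives
\begin{equation}\label{eq:ode}
r^2c=-(r^3h)'-2r^2\big[(1-r)h'+kh\big].
\end{equation}
On $[r_0,1]$ we have $h=(1-r)^k(1+\tau\psi)$, so the bracket equals
\[
\tau(1-r)^{k+1}\psi'=-\tau\,(r^3\chi)'/(2r^2).
\]
Hence $r^2c=-\big(r^3(h-\tau\chi)\big)'$ there. Integrating, with $h(1)=\chi(1)=0$, gives $\tilde h=h-\tau\chi$ on $[r_0,1]$.

On $(0,r_0]$ we have $\chi=0$, $h'=-\eta h/(2-r)$ and $\eta\ge k(2-r)/(1-r)$. The bracket in~\eqref{eq:ode} is therefore non-positive, so $r^2c\ge-(r^3h)'$. Since $\tilde h(r_0)=h(r_0)$, integrating from $r$ to $r_0$ gives $\tilde h(r)\ge h(r)$.
\end{proof}

We fix such a $\tau$ for the rest of the paper.

\subsection{The Items}

The values are independent and are distributed as follows.
\begin{itemize}
\item \textbf{Item 1} has density $f_1(x)=Ae^{-\eta(x-M)/M}$ on $[M,2M]$, where $A=\frac{\eta}{M(1-e^{-\eta})}$.
\item \textbf{Item 2} has density $f_2=g/N$ on $[1,b]$, with $N$ and $b$ given in~\eqref{eq:N} below.
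\item \textbf{Item 3} has value $\eps(2-z_3)$, and each \textbf{item $i\ge4$} has value $\eps(1-z_i)$. Here $z_3,\dots,z_n$ have density $(j+1)z^j$ on $[0,1]$.
\end{itemize}
The logarithm of $f_1$ is linear and its power rate is $-\eta x/M$. Each item $i\ge3$ has density proportional to $(a-x)^j$, where $a$ is the top of its support. This is log-concave and has power rate $-jx/(a-x)$. With Lemma~\ref{lem:g}, the instance is tame.

The \emph{pivot} is the type $x^\circ=(M,2,2\eps,\eps,\dots,\eps)$. We use coordinates $(s,r,z)$ centered at the pivot, where $z=(z_3,\dots,z_n)$:
\[
x-x^\circ=(s,\,-r,\,-\eps z).
\]
We split the rectangle $[M,2M]\times[1,b]$ into the triangle
\[
T=\{x_1+x_2<M+2\}=\{0\le s<r\le1\}
\]
and its complement $W$. Integrals over $T$ are with respect to $ds\,dr$. On $T$ we define
\[
h_M=e^{-\eta s/M}\,h(r),\qquad c_M=e^{-\eta s/M}\Big(c(r)-\frac{\eta s}{M}\,h(r)\Big).
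\]
These converge uniformly to $h$ and $c$ as $M\to\infty$. We assume $M\ge2\eta$, so that $c_M\ge h$. Finally, $N$ and $b$ are determined by
\begin{equation}\label{eq:N}
N=A\Big(\int_Tc_M+M\int_0^1h(r)\,dr\Big),\qquad \int_1^bg(x)\,dx=N .
\end{equation}
Since $AM>1$, we have $N>\int_1^2g$, so $b>2$. Also $N=\Theta(1)$ and $A=\Theta(1/M)$.

\subsection{The Transformed Measure of the First Two Items}

Let $\mu$ be the signed measure on $[M,2M]\times[1,b]$ for which
\begin{equation}\label{eq:mu}
\int\phi\,d\mu=\E\big[x_1\partial_1\phi+x_2\partial_2\phi-\phi\big]
\end{equation}
for all Lipschitz $\phi(x_1,x_2)$. This is the transformed measure of~\cite{DDT17} without its unit point mass at the lowest type, so its total mass is $-1$. Integration by parts shows that $\mu$ consists of:
\begin{itemize}
\item density $f_1(x_1)f_2(x_2)\,\big(\eta x_1/M-\theta(x_2)-3\big)$ in the interior;
\item linear density $-MAf_2(x_2)$ on the left edge, and $2Mf_1(2M)f_2(x_2)$ on the right edge;
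\item linear density $bf_2(b)f_1(x_1)$ on the top edge.
\end{itemize}
The bottom edge has no mass because $g(1)=0$. On $T$, the interior density is $-(A/N)c_M$ and the left edge has linear density $-(A/N)Mh$. So~\eqref{eq:N} says that $\mu(T)=-1$, that is, $\mu(W)=0$.

\begin{lemma}\label{lem:W}
For all sufficiently large $M$, $\int_W\phi\,d\mu\ge0$ for every continuous non-decreasing function $\phi$ on $W$.
\end{lemma}

The proof is in Appendix~\ref{app:W}. Since $\mu$ is negative on $T$, the lemma implies that bundling at price $M+2$ would be optimal if only the first two items were for sale.

\section{The Virtual Welfare Theorem}\label{sec:virtual}

Let $\E_z$ denote expectation over $z$. Define a baseline revenue and a unit of revenue by
\[
B=\int_W(s-r)\,d\mu+\E\Big[\mathbb{I}_W\sum_{i\ge3}x_i\Big],
\qquad
\Lambda=\frac{\tau\eps A}{N}=\Theta(M^{-3}).
\]

\begin{definition}[Virtual Welfare]
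The \emph{virtual welfare} of an allocation rule $q$ is
\[
V(q)=\E_z\int_T\Big(\chi_+(r)\,q_3-\chi_-(r)\,\Lone{q}\Big).
\]
It is at most $V^*=\int_T\chi_+=\int r\chi_+(r)\,dr$, and $\frac12\le V^*\le1$.
\end{definition}

\begin{theorem}[Virtual Welfare Theorem]\label{thm:virtual}
If $j$ is sufficiently large, and $M$ is sufficiently large given $j$, then every mechanism satisfies
\[
\Rev(u)\le B+\Lambda\,\big(V(q)+2\gamma\big).
\]
\end{theorem}

\begin{mdframed}[style=boxed]
\textbf{Interpretation of the Virtual Welfare.} Rent paid on the left edge of $T$ is about $M$ times as costly as rent paid inside $T$. The pivot lies at the end of this edge. So a lottery meant for the types in $T$ must be priced at no less than about its value to the pivot.

The pivot values item~3 twice as much as a typical buyer does. Item~3 can therefore be sold to typical buyers in $T$ only if it is tied to a small chance of item~1, which they value more than the pivot does. The tie creates rents. In suitable units, allocating item~3 at $(s,r)$ creates value $h(r)$ and costs $\tilde h(r)$ in rents. By Lemma~\ref{lem:g}, the difference is exactly $\tau\chi(r)$ when $r\ge r_0$.
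\end{mdframed}

\subsection{Reduction to the Triangle}

For a convex function $w(s,r,z)$ and $i\ge3$, write $q_i=-\partial w/\partial z_i$ and
\[
G=q_3+\sum_{i\ge3}(1-z_i)q_i .
\]
If $w=u/\eps$, these $q_i$ are the allocation probabilities, and $\sum_{i\ge3}x_iq_i=\eps G$. Define
\[
J_M(w)=\E_z\Big[\int_T(h_MG-c_Mw)-M\int_0^1h(r)\,w(0,r,z)\,dr\Big].
\]

\begin{lemma}\label{lem:reduce}
Every mechanism satisfies
\[
\Rev(u)=B+\frac{\Lambda}{\tau}\,J_M(u/\eps)-\Delta(u),
\]
where
\[
\Delta(u)=\E_z\int_W(s-r-u)\,d\mu+\E\Big[\mathbb{I}_W\sum_{i\ge3}x_i(1-q_i)\Big].
\]
For all sufficiently large $M$, $\Delta(u)\ge0$ for every mechanism.
\end{lemma}

\begin{proof}
Applying~\eqref{eq:mu} for each fixed $z$ gives $\Rev(u)=\E_z\int u\,d\mu+\E[\sum_{i\ge3}x_iq_i]$. Split both terms between $T$ and $W$. On $T$ we have $f_1f_2=(A/N)h_M$, so $T$ contributes $(\eps A/N)J_M(u/\eps)$. The region $W$ contributes $B-\Delta(u)$.

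Since $q_1,q_2\le1$, the function $s-r-u=x_1+x_2-M-2-u$ is non-decreasing in $(x_1,x_2)$. So the first term of $\Delta(u)$ is non-negative by Lemma~\ref{lem:W}. The second is non-negative because $q_i\le1$.
\end{proof}

\subsection{The Limit Problem}

As $M\to\infty$, the last term of $J_M$ becomes a constraint. Let $\Omega=\{0<s<r<1\}\times(0,1)^{n-2}$.

\begin{definition}
A convex function $w:\Omega\to[0,\infty)$ is \emph{admissible} if, almost everywhere, $0\le q_i\le1$ for all $i\ge3$ and
\begin{equation}\label{eq:pivot}
s\,\partial_sw+r\,\partial_rw-w\;\ge\;\sum_{i\ge3}z_iq_i .
\end{equation}
Its value is $J(w)=\E_z\int_T(hG-cw)\in[-\infty,\infty)$.
\end{definition}

Inequality~\eqref{eq:pivot} says that each tangent plane of $w$ is non-positive at the origin. In other words, the pivot does not gain by imitating any type in $\Omega$.

\begin{lemma}\label{lem:limit}
Consider a sequence of values $M\to\infty$ and mechanisms $(u_M,q^M)$ for which $J_M(u_M/\eps)$ is bounded below. Then there are a subsequence and an admissible $w$ such that
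\[
\limsup J_M(u_M/\eps)\le J(w)
\]
and, almost everywhere on $\Omega$, $q^M_1\to0$, $q^M_2\to0$, and $q^M_i\to-\partial w/\partial z_i$ for $i\ge3$.
\end{lemma}

The proof is a compactness argument and appears in Appendix~\ref{app:limit}. The next lemma contains the integration along rays.

\begin{lemma}\label{lem:rays}
If $j$ is sufficiently large, then every admissible $w$ satisfies
\[
J(w)\le\tau\,\E_z\int_T\Big(\chi_+q_3-\chi_-\sum_{i\ge3}q_i\Big)+\tau\gamma .
\]
\end{lemma}

\begin{proof}
Write $s=\sigma r$ with $\sigma\in(0,1)$, so that $ds\,dr=r\,d\sigma\,dr$. For fixed $(\sigma,z)$, let $\phi(r)=w(\sigma r,r,z)$ and $P(r)=r\phi'(r)-\phi(r)$. For almost every $(\sigma,z)$, inequality~\eqref{eq:pivot} gives $P\ge\sum_{i\ge3}z_iq_i\ge0$ at almost every $r$.

The function $\phi$ is convex, hence locally Lipschitz, and $(\phi/r)'=P/r^2$. As $\phi\ge0$, it follows that $\phi(r)/r\ge\int_0^rP(t)t^{-2}\,dt$. Since $c\ge0$, Tonelli's theorem gives
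\begin{equation}\label{eq:ray}
\int_0^1c\,\phi\,r\,dr\;\ge\;\int_0^1\frac{P(t)}{t^2}\int_t^1r^2c(r)\,dr\,dt\;=\;\int_0^1\tilde h(t)\,P(t)\,t\,dt .
\end{equation}
We note for later use that equality holds if $\phi$ vanishes near $0$. Integrating over $\sigma$ and $z$,
\[
J(w)\le\E_z\int_T\Big[\big((2-z_3)h-z_3\tilde h\big)q_3+\sum_{i\ge4}\big((1-z_i)h-z_i\tilde h\big)q_i\Big].
\]
By Lemma~\ref{lem:g}, $\tilde h\ge h-\tau\chi$ and $\tilde h\ge0$, and hence also $\tilde h\ge\tau\chi_-$. Therefore
\begin{align*}
\big((2-z_3)h-z_3\tilde h\big)q_3&\le\tau\chi\,q_3+(1-z_3)(2h+\tau|\chi|),\\
\big((1-z_i)h-z_i\tilde h\big)q_i&\le-\tau\chi_-\,q_i+(1-z_i)(h+\tau|\chi|)\qquad(i\ge4).
\end{align*}
Finally, $\E[1-z_i]=1/(j+2)$. So it suffices to take $j$ with $\frac{n}{j+2}\int_T(2h+\tau|\chi|)\le\tau\gamma$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:virtual}]
Take $j$ as in Lemma~\ref{lem:rays}. Suppose that the bound fails for mechanisms $(u_M,q^M)$ along a sequence $M\to\infty$. By Lemma~\ref{lem:reduce},
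\[
J_M(u_M/\eps)>\tau\,\big(V(q^M)+2\gamma\big)\ge-\tau n .
\]
So Lemma~\ref{lem:limit} provides a subsequence and an admissible $w$. By bounded convergence, $V(q^M)$ tends to
\[
V_\infty=\E_z\int_T\Big(\chi_+q_3-\chi_-\sum_{i\ge3}q_i\Big),\qquad q_i=-\partial w/\partial z_i .
\]
Hence $J(w)\ge\tau(V_\infty+2\gamma)$. Lemma~\ref{lem:rays} gives $J(w)\le\tau(V_\infty+\gamma)$, a contradiction.
\end{proof}

\section{Applying Theorem~\ref{thm:virtual} to Optimal Mechanisms}\label{sec:apply}

\subsection{A Nearly Optimal Menu}

The virtual welfare rewards allocating item~3 when $r>\frac12$, that is, when $x_2$ is \emph{low}. It penalizes every allocation when $x_2$ is slightly higher. We nearly maximize it with the following menu, in which each option is priced at its value to the pivot:
\begin{itemize}
\item the grand bundle;
\item the lottery $\big(\eps/\gamma,\;0,\;1,\;0,\dots,0\big)$;
\item the lottery $\big(\eps/\gamma,\;2(1-\gamma)\eps,\;\gamma,\;0,\dots,0\big)$.
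\end{itemize}
The buyer's utility is $u^*=\max\{\eps w^*,\;s-r-\eps\Lone{z}\}$, where
\[
w^*=\max\Big\{0,\quad \frac s\gamma-z_3,\quad \frac s\gamma-2(1-\gamma)r-\gamma z_3\Big\}.
\]

\begin{mdframed}[style=boxed]
\textbf{Interpretation of the Menu.} A buyer who is willing to take item~3 at a low value of $x_2$ has positive utility. So does a buyer with a higher $x_2$ and the same other values, who must therefore be sold something. The last lottery is what she is sold. It is nearly empty, but it contains a slightly better chance of item~2, and this is enough to draw her away from item~3.
\end{mdframed}

\begin{lemma}\label{lem:menu}
If $j$ is sufficiently large, and $M$ is sufficiently large given $j$, then
\[
\OPT\ge B+\Lambda\,(V^*-4\gamma)\qquad\text{and}\qquad\BRev\ge B-\Lambda\gamma .
\]
\end{lemma}

\begin{proof}
\textbf{Step (i): the limit value.} First set every $z_i$ to $1$, and let $q_3^*$ be the probability of item~3 under $w^*$. The function $w^*$ is positively homogeneous in $(s,r,z)$, so~\eqref{eq:pivot} holds with equality. At $z_3=1$ it vanishes for $s\le\gamma^2$, and in particular for $r\le r_0$. So~\eqref{eq:ray} holds with equality, and by Lemma~\ref{lem:g},
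\begin{equation}\label{eq:star}
\int_T(hq_3^*-cw^*)=\int_T(h-\tilde h)\,q_3^*=\tau\int_T\chi\,q_3^* .
\end{equation}
At $z_3=1$ the two lotteries tie exactly when $r=\frac12$. Thus $q_3^*=1$ when $r>\frac12$ and $s>\gamma$, while $q_3^*\le\gamma$ when $r<\frac12$. Since $\chi_\pm$ are probability densities, \eqref{eq:star} is at least $\tau(V^*-2\gamma)$.

The integral $\int_T(hG-cw^*)$ is a bounded function of $z$. It is continuous at $z=(1,\dots,1)$, because ties there occur only on three lines in $T$. As $j\to\infty$, $z$ converges to this point in probability. Hence $J(w^*)\ge\tau(V^*-3\gamma)$ for large $j$.

\medskip\noindent\textbf{Step (ii): the triangle.} On $T$ we have $u^*=\eps w^*$, and $w^*$ vanishes on the left edge of $T$. So $J_M(u^*/\eps)\to J(w^*)$ as $M\to\infty$.

\medskip\noindent\textbf{Step (iii): the rest of the rectangle.} On $W$, put $t=s-r\ge0$. Since $r\le1$ and $2(1-\gamma)\le1/\gamma$, we have $w^*\le(t+1)/\gamma$. The bundle gives utility at least $t-n\eps$. For $\eps\le\gamma/2$, it is therefore strictly preferred outside the strip
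\[
\Sigma=\{0\le t\le4n\eps/\gamma\}.
\]
Thus $s-r-u^*-\eps\Lone{z}$ vanishes on $W\setminus\Sigma$ and is $O(\eps)$ on $\Sigma$. Near $\Sigma$ the densities of $\mu$ are $O(1)$, so both $|\mu|(\Sigma)$ and the probability of $\Sigma$ are $O(\eps)$. For fixed $z$, the constant $\eps\Lone{z}$ integrates to zero over $W$, since $\mu(W)=0$. It follows that
\[
\Delta(u^*)=O(\eps^2)=O(M^{-4})=o(\Lambda).
\]
Lemma~\ref{lem:reduce} now gives the first bound. For the second, offer only the grand bundle at the same price. Then $J_M=0$, and Step~(iii) applies with $w^*$ replaced by $0$.
\end{proof}

We now fix $j$, and then $M$, so that Theorem~\ref{thm:virtual} and Lemma~\ref{lem:menu} both hold.

\subsection{Every Optimal Mechanism Rations}

\begin{proof}[Proof of Theorem~\ref{thm:ration}]
Let $L$ be the set of types with $s\le\frac14$ and $r\in I_+$, and $H$ the set with $s\le\frac14$ and $r\in I_-$. Since $x_2=2-r$, the box $H$ is $L$ translated upwards by $5\ell$ in the second coordinate.

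Consider an optimal mechanism. Theorem~\ref{thm:virtual} and Lemma~\ref{lem:menu} give $V^*-V(q)\le6\gamma$, that is,
\begin{equation}\label{eq:slack}
\E_z\int_T\Big(\chi_+\,(1-q_3)+\chi_-\,\Lone{q}\Big)\le6\gamma .
\end{equation}
On each of $I_+$ and $I_-$, the factors $(1-r)^k$ and $1+\tau\psi$ of $h$ each vary by a factor of at most $2$. So the conditional density of $r$ on $I_\pm$ is at most $4/\ell=8\chi_\pm$. The conditional density of $s$ on $[0,\frac14]$ is at most $4e^{\eta/(4M)}\le5$. Up to a null set, both boxes project into $T$. Hence~\eqref{eq:slack} yields
\[
\E[\,1-q_3\mid L\,]+\E[\,\Lone{q}\mid H\,]\le240\gamma=\frac{\delta^2}{2}.
\]
By Markov's inequality, $\Pr[q_3<1-\delta\mid L]\le\delta/2$ and $\Pr[\Lone{q}>\delta\mid H]\le\delta/2$.

It remains to show that the types in $H$ do trade. The coordinates other than $x_2$ have the same law given $L$ as given $H$, and they are independent of $x_2$. Every value of $x_2$ in $H$ exceeds every value of $x_2$ in $L$, and $u$ is non-decreasing. By~\eqref{eq:nonzero},
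\[
\Pr[q\ne0\mid H]=\Pr[u>\min u\mid H]\ge\Pr[u>\min u\mid L]\ge\E[q_3\mid L]\ge1-\frac{\delta^2}{2}.
\]
A union bound completes the proof.
\end{proof}

\subsection{Mechanisms That Do Not Ration}

\begin{proof}[Proof of Theorem~\ref{thm:gap}]
Consider a mechanism that does not ration or is allocation-monotone. We claim that, for almost all $(s,z)$ and almost all pairs $r'<r$,
\begin{equation}\label{eq:compare}
q_3(s,r,z)\le\Lone{q(s,r',z)} .
\end{equation}
The type on the right has the higher value for item~2, so this is immediate for an allocation-monotone mechanism. Now suppose that the mechanism does not ration and that the left side is positive. By~\eqref{eq:nonzero}, $u(s,r',z)\ge u(s,r,z)>\min u$. Hence $q(s,r',z)\ne0$, and the right side is at least $1$.

In the definition of $V(q)$, integrate over $r\in(s,1)$ first.
\begin{itemize}
\item If $s<\frac12-4\ell$, this range contains the supports of both probability densities $\chi_+$ and $\chi_-$. The inner integral is then non-positive by~\eqref{eq:compare}.
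\item If $s>\frac12+4\ell$, the inner integral is zero.
\item For the remaining values of $s$, it is at most $1$.
\end{itemize}
Thus $V(q)\le8\ell\le\gamma$, and Theorem~\ref{thm:virtual} gives $\Rev(u)\le B+3\gamma\Lambda$.

On the other hand, $V^*-4\gamma\ge\frac13$, so Lemma~\ref{lem:menu} gives $\OPT\ge B+\Lambda/3$. Grand bundling does not ration, so $\BRev\le B+3\gamma\Lambda<\OPT$. Using Lemma~\ref{lem:menu} once more,
\[
(1-\delta)\,\BRev+\delta\,\OPT\;\ge\;B+\Lambda\Big(\frac\delta3-\gamma\Big)\;\ge\;B+3\gamma\Lambda\;\ge\;\Rev(u).
\]
The last statement of the theorem follows from Claim~\ref{claim:classes}.
\end{proof}

\begin{remark}\label{rem:size}
The bounds above show that $\OPT-\BRev=\Theta(M^{-3})$, whereas $\OPT=\Theta(M)$. The boxes $L$ and $H$ have probability $\Theta(1/M)$.
\end{remark}

\begin{remark}
The need to ration survives small perturbations. We may normalize a mechanism so that the lowest type has zero utility, which leaves its allocation unchanged and cannot reduce revenue. Its payments then lie between $0$ and $\max_X\Lone{x}$. So the revenues of all normalized mechanisms are uniformly continuous in the density under the $L^1$ norm. By the strict gap in Theorem~\ref{thm:gap}, every optimal mechanism rations for every almost everywhere positive density on $X$ that is sufficiently close to ours.
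\end{remark}

\section{Conclusions}

We showed that independence, log-concavity and monotone power rates do not make exclusion-set mechanisms optimal once there are three items. Under all three assumptions, the seller may have to sell lotteries that are almost always empty, and to give a higher type almost nothing while a lower type receives an item. So a general description of optimal mechanisms by their exclusion sets needs a further hypothesis.

Our construction needs three items and uses widely separated scales. It says nothing about two items or about identically distributed items. It would be interesting to know whether rationing can be necessary for i.i.d.\ log-concave values, and how large a share of total revenue can depend on it.

\small
\begin{thebibliography}{CDW16}

\bibitem[Arm96]{Arm96} M. Armstrong. Multiproduct nonlinear pricing. \emph{Econometrica}, 64(1), 1996.

\bibitem[BC26]{BC26} J. Basford and D. Condorelli. The optimality of the Straight-Jacket Auction. arXiv:2612.34781, 2026.

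\bibitem[BNR18]{BNR18} M. Babaioff, N. Nisan, and A. Rubinstein. Optimal deterministic mechanisms for an additive buyer. In \emph{EC}, 2018. arXiv:1804.06867.

\bibitem[CDW16]{CDW16} Y. Cai, N. R. Devanur, and S. M. Weinberg. A duality based unified approach to Bayesian mechanism design. In \emph{STOC}, 2016.

\bibitem[CTT19]{CTT19} S. Chawla, Y. Teng, and C. Tzamos. Buy-many mechanisms are not much better than item pricing. In \emph{EC}, 2019. arXiv:1902.10315.

\bibitem[CTT20]{CTT20} S. Chawla, Y. Teng, and C. Tzamos. Menu-size complexity and revenue continuity of buy-many mechanisms. In \emph{EC}, 2020. arXiv:2003.10636.

\bibitem[DDT17]{DDT17} C. Daskalakis, A. Deckelbaum, and C. Tzamos. Strong duality for a multiple-good monopolist. \emph{Econometrica}, 85(3), 2017. arXiv:1409.4150.

\bibitem[GK18a]{GK18a} Y. Giannakopoulos and E. Koutsoupias. Duality and optimality of auctions for uniform distributions. \emph{SIAM Journal on Computing}, 47(1), 2018.

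\bibitem[GK18b]{GK18b} Y. Giannakopoulos and E. Koutsoupias. Selling two goods optimally. \emph{Information and Computation}, 261, 2018. arXiv:1510.03399.

\bibitem[HR15]{HR15} S. Hart and P. J. Reny. Maximal revenue with multiple goods: Nonmonotonicity and other observations. \emph{Theoretical Economics}, 10(3), 2015.

\bibitem[KF16]{KF16} I. Kash and R. Frongillo. Optimal auctions with restricted allocations. In \emph{EC}, 2016. arXiv:1606.01610.

\bibitem[LNP26]{LNP26} P. Lahr, A. Niemeyer, and M. Pycia. Complex menus in discriminatory pricing. arXiv:2611.07128, 2026.

\bibitem[MM88]{MM88} R. P. McAfee and J. McMillan. Multidimensional incentive compatibility and mechanism design. \emph{Journal of Economic Theory}, 46(2), 1988.

\bibitem[MV06]{MV06} A. M. Manelli and D. R. Vincent. Bundling as an optimal selling mechanism for a multiple-good monopolist. \emph{Journal of Economic Theory}, 127(1), 2006.

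\bibitem[MV07]{MV07} A. M. Manelli and D. R. Vincent. Multidimensional mechanism design: Revenue maximization and the multiple-good monopoly. \emph{Journal of Economic Theory}, 137(1), 2007.

\bibitem[Mye81]{Mye81} R. B. Myerson. Optimal auction design. \emph{Mathematics of Operations Research}, 6(1), 1981.

\bibitem[Pav11a]{Pav11a} G. Pavlov. A property of solutions to linear monopoly problems. \emph{The B.E. Journal of Theoretical Economics}, 11(1), 2011.

\bibitem[Pav11b]{Pav11b} G. Pavlov. Optimal mechanism for selling two goods. \emph{The B.E. Journal of Theoretical Economics}, 11(1), 2011.

\bibitem[Roc70]{Roc70} R. T. Rockafellar. \emph{Convex Analysis}. Princeton University Press, 1970.

\bibitem[Roc87]{Roc87} J.-C. Rochet. A necessary and sufficient condition for rationalizability in a quasi-linear context. \emph{Journal of Mathematical Economics}, 16(2), 1987.

\bibitem[RZ83]{RZ83} J. Riley and R. Zeckhauser. Optimal selling strategies: When to haggle, when to hold firm. \emph{Quarterly Journal of Economics}, 98(2), 1983.

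\bibitem[TSN19]{TSN19} D. Thirumulanathan, R. Sundaresan, and Y. Narahari. Optimal mechanisms for selling two items to a single buyer having uniformly distributed valuations. \emph{Journal of Mathematical Economics}, 82, 2019.

\end{thebibliography}
\normalsize

\appendix

\section{Stochastic Dominance on $W$: Proof of Lemma~\ref{lem:W}}\label{app:W}

Let $\bar F_1(a)=\int_a^{2M}f_1$. For $a\in[M,2M)$,
\[
\frac{af_1(a)}{\bar F_1(a)}=\frac{\eta a/M}{1-e^{-\eta(2M-a)/M}}\ge\eta .
\]
As $M\to\infty$, this ratio converges to $\eta/(1-e^{-\eta})<\eta+1$, uniformly for $a\in[M,M+1]$. We take $M$ so large that it is at most $\eta+1$ on this interval.

Apart from the top edge, $\mu$ has the form $f_2(x_2)\,dx_2\,\rho_{x_2}(dx_1)$. The row measure $\rho_{x_2}$ has a negative atom at $M$, a positive atom at $2M$, and density $f_1(x_1)(\eta x_1/M-\theta(x_2)-3)$ in between. So it is negative on an initial segment of the row and non-negative on the rest. For $a\in[M,2M)$, integration gives
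\begin{equation}\label{eq:row}
\rho_{x_2}\big((a,2M]\big)=af_1(a)-\big(\theta(x_2)+2\big)\bar F_1(a).
\end{equation}

\begin{claim}\label{claim:row}
Every initial segment of a row of $W$ has non-positive $\rho_{x_2}$-measure.
\end{claim}

\begin{proof}
The row starts at $a=\max\{M,\,M+2-x_2\}\le M+1$. By~\eqref{eq:row} and $\theta\ge\eta$, its total measure is at most $\bar F_1(a)(\eta+1-\theta-2)<0$; the atom at $M$, if present, only lowers it. An initial segment either lies in the negative part of $\rho_{x_2}$ or omits only non-negative mass. In both cases its measure is non-positive.
\end{proof}

Since $\mu(W)=0$, we may add a constant to make $\phi$ non-negative and then write it as an integral of indicators of its upper level sets. The set $W$ is increasing in the rectangle. So it suffices to prove that $\mu(U)\ge0$ for every increasing Borel set $U\subseteq W$.

\medskip\noindent\textbf{Case 1: $(M,b)\in U$.} Then $U$ contains the top edge, and $W\setminus U$ is a union of initial segments of rows. By Claim~\ref{claim:row}, $\mu(U)=-\mu(W\setminus U)\ge0$.

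\medskip\noindent\textbf{Case 2: $(M,b)\notin U$.} Then $U$ does not meet the left edge. Let $a(x_2)$ be the left endpoint of the row of $U$ at height $x_2$, with $a(x_2)=2M$ if the row is empty. This function is non-increasing. By~\eqref{eq:row}, the row has $\rho_{x_2}$-measure at least
\[
\bar F_1(a(x_2))\,\big(\eta-\theta(x_2)-2\big)\;\ge\;\bar F_1(a(b))\,\big(\eta-\theta(x_2)-2\big).
\]
The first bound is trivial when $a(x_2)=2M$, and the second holds because the factor in parentheses is negative. The top edge contributes $bf_2(b)\bar F_1(a(b))$. Since $\int_1^b\theta f_2=\int_1^bxf_2'(x)\,dx=bf_2(b)-1$, we conclude that
\[
\mu(U)\ge\bar F_1(a(b))\Big(bf_2(b)+\eta-2-\int_1^b\theta f_2\Big)=\bar F_1(a(b))\,(\eta-1)\ge0 .\tag*{$\Box$}
\]

\section{Passing to the Limit: Proof of Lemma~\ref{lem:limit}}\label{app:limit}

We use two standard facts about finite convex functions on an open convex set. A pointwise bounded sequence has a subsequence that converges locally uniformly to a convex function~\cite[Theorem 10.9]{Roc70}. Along a convergent sequence, the gradients converge at every point where the functions and their limit are differentiable~\cite[Theorem 24.5]{Roc70}, and hence almost everywhere.

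Let $w_M=u_M/\eps$. We have $w_M\ge0$, $G\le n$, $h_M\le h$ and $c_M\ge h$. Since $J_M(w_M)$ is bounded below,
\begin{equation}\label{eq:apriori}
\E_z\int_Th\,w_M=O(1),\qquad \E_z\int_0^1h(r)\,w_M(0,r,z)\,dr=O(1/M).
\end{equation}

\medskip\noindent\textbf{Compactness.} The product of $h$ and the density of $z$ is continuous and positive on $\Omega$, and does not depend on $M$. By~\eqref{eq:apriori}, the integrals of $w_M$ over any closed ball in $\Omega$ are bounded. A convex function is at most its average over a ball centered at the point, so the sequence is pointwise bounded. Pass to a subsequence converging to a convex $w\ge0$, with $\nabla w_M\to\nabla w$ almost everywhere. Then, almost everywhere,
\[
q^M_1=\eps\,\partial_sw_M\to0,\qquad q^M_2=-\eps\,\partial_rw_M\to0,\qquad q^M_i\to-\partial w/\partial z_i\in[0,1]\quad(i\ge3).
\]

\medskip\noindent\textbf{Admissibility.} For $\beta\in(0,1)$, let $v_\beta$ be the point with $s=0$ and $r=z_3=\dots=z_n=\beta$. The function $w_M$ is non-increasing in $r$ and in each $z_i$. So $w_M(0,r,z)\ge w_M(v_\beta)$ whenever $r$ and all $z_i$ lie in $[0,\beta]$. The second bound in~\eqref{eq:apriori} then gives $w_M(v_\beta)\to0$ for each fixed $\beta$.

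Let $v=(s,r,z)\in\Omega$ be a point at which the gradients converge. By convexity,
\[
w_M(v_\beta)\ge w_M(v)+\nabla w_M(v)\cdot(v_\beta-v).
\]
Letting $M\to\infty$ and then $\beta\to0$ gives $v\cdot\nabla w(v)\ge w(v)$, which is~\eqref{eq:pivot}.

\medskip\noindent\textbf{The value.} The last term of $J_M(w_M)$ is non-positive and may be dropped. The term $\E_z\int_Th_MG$ converges to the corresponding term of $J(w)$ by bounded convergence. Since $c_Mw_M\ge0$, Fatou's lemma gives $\liminf\E_z\int_Tc_Mw_M\ge\E_z\int_Tcw$. Therefore $\limsup J_M(w_M)\le J(w)$. \hfill$\Box$

\end{document}
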